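\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Exp{\operatorname{Exp}}
\newcommand\Po{\operatorname{Po}}
\newcommand\aut{\operatorname{aut}}
\newcommand\one{\mathbf 1}
\newcommand\cE{\mathcal E}

\title[The cheapest copy of a graph]
{Mean and tail bounds for the cheapest copy of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of $K_n$ independent exponential weights with mean 1. We
determine, up to an absolute constant factor, the expected weight of the
cheapest copy of an arbitrary graph $H$ with at most $n$ vertices and
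non-negative coefficients on its edges. The answer involves only expected
numbers of labelled copies of subgraphs of $H$. The same numbers give the
lower tail, up to constant factors in the argument and in the probability.
For a spanning tree with degrees $d_v$ and unit coefficients, the expected
weight is of order $n^{-1}\sum_v d_v^2$.
\end{abstract}

\maketitle

\section{Introduction and notation}

Let $\Gamma$ be a finite group acting on a finite set $\Omega$, and let
$X_\omega$, $\omega\in\Omega$, be independent $\Exp(1)$ variables. Fix
$H\subseteq\Omega$ and coefficients $t_i\ge0$, $i\in H$. We study
\begin{equation}
 M:=\min_{\gamma\in\Gamma}\sum_{i\in H}t_iX_{\gamma i}.
\end{equation}
For each $\gamma$ we have a sum of independent exponential variables with
different parameters, and Janson \cite{J} bounded both of its tails. Such
bounds are often combined with a union bound over many dependent sums. We show
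that this method, applied to suitably reweighted partial sums, always gives
the right order of $M$.

The main example is the following: $\Omega$ is the edge set of $K_n$, $\Gamma$
consists of all permutations of the vertices, and $H$ is any graph on these
vertices. If all $t_i=1$, then $M$ is the weight of the cheapest copy of $H$.
For general $t_i$, it is the optimum of the quadratic assignment problem with
arbitrary non-negative symmetric flows and random distances. Other choices of
$\Omega$ and $\Gamma$ give bipartite graphs, directed graphs and hypergraphs.
We call the elements of $\Omega$ edges in all cases.

A \emph{budget} is a vector $y=(y_i)_{i\in H}$ with all $y_i$ in
$\{2^j:j\in\mathbb Z\}$. For $F\subseteq H$, let $F^y:=\{(i,y_i):i\in F\}$.
The group acts on the first coordinate, and we let $N(F,y)$ be the number of
distinct sets $\gamma F^y$, the \emph{labelled copies} of $F$. For graphs,
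\begin{equation}\label{N}
 N(F,y)=\frac{n(n-1)\cdots(n-v+1)}{\aut(F,y)},
\end{equation}
where $F$ is regarded as a graph with $v$ vertices, none isolated, and
$\aut(F,y)$ counts its automorphisms that preserve the labels $y_i$. Put
\begin{equation}
 m(F,y):=N(F,y)\prod_{i\in F}y_i,
 \qquad \Phi(y):=\min_{F\subseteq H}m(F,y).
\end{equation}
If all $y_i\le1$, then $m(F,y)$ is the expected number of labelled copies when
each pair $(\omega,u)$ is present independently with probability $u$. Since
$m(\emptyset,y)=1$, we have $\Phi(y)\le1$. We call $y$ \emph{feasible} if
$\Phi(y)=1$, and define, for $x>0$,
\begin{align}
 \mu&:=\inf\Bigl\{\sum_it_iy_i: y\text{ is feasible}\Bigr\},\\
 \Psi(x)&:=\sup\Bigl\{\Phi(y):\sum_it_iy_i\le x\Bigr\}.
\end{align}
Throughout, $K$ denotes absolute constants, which may differ between
occurrences. (Our proofs give very large values.) We prove that, for all
$\Omega$, $\Gamma$, $H$ and $(t_i)$,
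\begin{equation}\label{main}
 \frac{\mu}{24}\le\E M\le K\mu,
 \qquad
 \tfrac12\Psi(x/K)\le\P(M\le x)\le\Psi(24x).
\end{equation}
The main step is Theorem~\ref{Tedge}: for a feasible budget, a copy of $H$ can
be chosen so that \emph{every} edge $i$ has expected weight $O(y_i)$. In
Section~\ref{Sex} we evaluate $\mu$ for two families.

Much more precise results are known for particular $H$ with unit coefficients;
see e.g.\ \cite{A} for assignments, \cite{W} for Hamilton cycles and
\cite{FPS} for fixed strictly balanced graphs. The closest general result is
due to Frankston, Kahn, Narayanan and Park \cite[Theorem 1.7]{FKNP}. It shows
that if $t_i=1$ and a uniformly random copy of $H$ contains each set $A$ with
probability at most $p^{|A|}$, then $\E M=O(p|H|)$. This puts the same price
on all edges and may be far from the truth. For a spanning tree with one vertex
of degree about $\sqrt n$ and all other degrees bounded, it gives at best
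$O(\sqrt n)$, while the true order is 1.

For constant budgets, feasibility is essentially the hypothesis of the second
conjecture of Kahn and Kalai \cite{KK}, recently proved in \cite{O}. That
theorem locates the threshold for containing $H$ up to a factor $\log|H|$,
which is sometimes needed and sometimes not. It is a special case of
Corollary~\ref{Cthr}. (Coefficients appear also in the selector theorems of
Park and Pham \cite{PP} and Pham \cite{P}. These assume that no small cover of
any kind exists, and find a set with much of its weight on cheap edges; they
do not bound the cost of the other edges.)

Our proof uses several earlier ideas. The chain of cores in
Lemma~\ref{Lchain} follows Tran \cite[Section 3]{T}. The successive reduction
of a spread family comes from \cite{ALWZ,FKNP}, and the resampling in
Lemma~\ref{Lround} from Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}. For
constant budgets, covering a whole chain without paying separately for each
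block already yields the theorem of \cite{O}, and we claim no novelty for that
step; we prove it in full because we need unequal probabilities. What we add
is the description by budgets, and a discount on the important edges of large
blocks, which lets the argument handle arbitrary coefficients.

We shall twice use the following fact. If $A$ and $B$ are finite subsets of a
set on which $\Gamma$ acts, and $\gamma$ is uniform in $\Gamma$, then
$\gamma^{-1}A$ is uniform on the orbit $\Gamma A$. Hence
\begin{equation}\label{orbit}
 \P(A\subseteq\gamma B)\le 2^{|B|}/|\Gamma A|.
\end{equation}

\begin{remark}
A geometric variable with parameter $p<1$ can be written
$\lceil X_\omega/a\rceil$ with $a=-\ln(1-p)$. With these weights, the optimum
lies between $\frac12(\sum_it_i+M/a)$ and $\sum_it_i+M/a$. Thus \eqref{main}
gives its order too.
\end{remark}

\section{An upper bound for the lower tail}

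We start with the easy half of \eqref{main}.

\begin{theorem}\label{Teasy}
We have $\E M\ge\mu/24$, and $\P(M\le x)\le\Psi(24x)$ for every $x>0$.
\end{theorem}

The idea is to read off a budget from the optimal copy.

\begin{lemma}\label{Lbudget}
Let $\cE$ be an event of positive probability, and let $\gamma$ be a random
element of $\Gamma$, possibly depending on the weights. If $y$ is a budget with
$y_i\ge12\E(X_{\gamma i}\mid\cE)$ for all $i\in H$, then
$\Phi(y)\ge\P(\cE)$.
\end{lemma}

\begin{proof}
Let $\emptyset\ne F\subseteq H$ and
$S_\sigma:=\sum_{i\in F}X_{\sigma i}/y_i$. For fixed $\sigma\in\Gamma$, we use
the Laplace transform as in \cite[Section 3]{J} and obtain
\begin{equation}
 \P(S_\sigma\le|F|/6)\le e^{|F|}\E e^{-6S_\sigma}
 =\prod_{i\in F}\frac{e}{1+6/y_i}\le\frac12\prod_{i\in F}y_i.
\end{equation}
The sum $S_\sigma$ depends only on $\sigma F^y$, so
$\P(\min_\sigma S_\sigma\le|F|/6)\le m(F,y)/2$. On the other hand,
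$\E(S_\gamma\mid\cE)\le|F|/12$, and Markov's inequality gives
$\P(S_\gamma\le|F|/6)\ge\P(\cE)/2$. Hence $m(F,y)\ge\P(\cE)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Teasy}]
Let $\gamma$ attain $M$, and let $y$ be the smallest budget allowed in
Lemma~\ref{Lbudget}. Then $\sum_it_iy_i\le24\E(M\mid\cE)$. Take first $\cE$
to be the whole probability space, and then $\cE=\{M\le x\}$.
\end{proof}

\section{Upper bounds for the moments}

By Lemma~\ref{Lbudget}, a budget is feasible if some random copy satisfies
$\E X_{\gamma i}\le y_i/12$ for all $i$. Our main theorem is a converse.

\begin{theorem}\label{Tedge}
Let $y$ be a feasible budget and let $q\ge1$. There is a random
$\gamma\in\Gamma$, depending on $q$, on the weights and on additional
randomness, such that
\begin{equation}
 \bigl(\E X_{\gamma i}^q\bigr)^{1/q}\le Kq\,y_i,\qquad i\in H.
\end{equation}
\end{theorem}

The factor $q$ is needed even when $\Gamma$ is trivial. Before the proof, we
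draw two consequences.

\begin{corollary}\label{Cmean}
For any coefficients $t_i\ge0$, we have $\mu/24\le\E M\le K\mu$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{Teasy} with Theorem~\ref{Tedge} for $q=1$.
\end{proof}

\begin{corollary}\label{Cthr}
If $y$ is feasible and $\lambda\ge1$, then with probability at least
$1-|H|e^{-\lambda}$ some $\gamma\in\Gamma$ satisfies
$X_{\gamma i}\le K\lambda y_i$ for all $i\in H$.
\end{corollary}

\begin{proof}
Take $q=\lambda$ and apply Markov's inequality to each $X_{\gamma i}^q$.
\end{proof}

Suppose that every subgraph of a graph $H$ has at least $1/2$ expected copies
in $G(n,p)$. Then the constant budget in $[2p,4p)$ is feasible. The edges of
weight at most $z$ form $G(n,1-e^{-z})$, so the choice $\lambda=1+\ln|H|$
recovers the theorem of \cite{O}.

The proof of Theorem~\ref{Tedge} uses three lemmas, of which the first two do
not involve the group. Let $V$ be a finite set with weights $p(v)>0$, and
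write $p(A):=\prod_{v\in A}p(v)$. Put
\begin{equation}
 s_j:=4^{j-1},\qquad L:=2^{80}.
\end{equation}
A \emph{spread tree} of depth $k\ge0$ is a finite rooted tree with all leaves
at depth $k$, with the following structure. Each node $c$ other than the root
carries a \emph{block} $B_c\subseteq V$, and each internal node carries a
strictly positive probability distribution $\nu$ on its children. A
\emph{path} always runs from the root to a leaf. We require that
\begin{enumerate}
\item[(a)] the blocks along any path are disjoint;
\item[(b)] $|B_c|\le s_j$ if $c$ has depth $j$;
\item[(c)] at every node of depth $j-1$, where $1\le j\le k$,
\begin{equation}\label{spread}
 \nu\{c:A\subseteq B_c\}\le(1+2^{-j})p(A),\qquad A\subseteq V.
\end{equation}
\end{enumerate}
Let $W=(W_v)_{v\in V}$ have independent coordinates $W_v\sim\Po(Lp(v))$, and
let $U:=\{v:W_v>0\}$.

\begin{lemma}\label{Lround}
Suppose that a spread tree of depth $k\ge1$ is given. With probability at
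least $31/32$, there is a spread tree of depth $k-1$ with the following
property. For each of its paths, with blocks $B'_1,\dots,B'_{k-1}$, the
original tree has a path with blocks $B_1,\dots,B_k$ such that
$B_1\subseteq U$ and $B_{j+1}\setminus U=B'_j$ for $1\le j<k$.
\end{lemma}

\begin{proof}
We classify the nodes as good or bad, depending on $W$, working up from the
leaves. All leaves are good. Consider a node of depth $j-1$ with distribution
$\nu$, and write $s:=s_j$. For a vector $z$ of non-negative integers, let
\begin{equation}
 \Lambda_c(z):=\prod_{v\in B_c}\frac{z_v}{Lp(v)},\qquad
 \Lambda(z):=\sum_c\nu(c)\Lambda_c(z).
\end{equation}
Choose a child $c$ with distribution $\nu$, independently of $W$, and put
$Z:=W+\one_{B_c}$. Note that $\Lambda(Z)>0$. Then choose a child $c'$ with
probability $\nu(c')\Lambda_{c'}(Z)/\Lambda(Z)$. Since $\Lambda_{c'}(Z)>0$,
\begin{equation}\label{inside}
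 B_{c'}\setminus U\subseteq B_c.
\end{equation}
Say that $(c,c')$ \emph{fails} if $c'$ is bad or $|B_{c'}\setminus U|>s/4$.
The node is good if the conditional probability of failure, given $W$, is at
most $4^{-s}$. By induction, this depends only on those $W_v$ for which $v$
lies in a block strictly below the node.

We show by induction that the node is bad with probability at most $2^{-5s}$.
Since $s_{j+1}=4s$, we may assume that each child is bad with probability at
most $2^{-20s}$. The form of the Poisson probabilities gives
$\P(Z=z)=\Lambda(z)\P(W=z)$, and thus
\begin{equation}\label{small}
 \P\bigl(\Lambda(Z)<2^{-9s}\bigr)\le2^{-9s}.
\end{equation}
For fixed $c$ and $c'$, expand
\begin{equation}\label{expand}
 \Lambda_{c'}(W+\one_{B_c})
 =\sum_{A\subseteq B_c\cap B_{c'}}\frac{1}{L^{|A|}p(A)}
 \prod_{v\in B_{c'}\setminus A}\frac{W_v}{Lp(v)}.
\end{equation}
The last product has mean 1 and vanishes unless
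$B_{c'}\setminus U\subseteq A$. By (a), it is independent of the event that
$c'$ is bad. Its expectation on the event of failure is therefore at most
$2^{-20s}+\one\{|A|>s/4\}$. We average over $c$, using \eqref{spread}, and
then over $c'$. Since $L^{-s/4}=2^{-20s}$, this gives
\begin{equation}
\begin{split}
 \P\bigl(\text{failure},\ &\Lambda(Z)\ge2^{-9s}\bigr)\\
 &\le2^{9s}\sum_{c'}\nu(c')\sum_{A\subseteq B_{c'}}
   2L^{-|A|}\bigl(2^{-20s}+\one\{|A|>s/4\}\bigr)\\
 &\le2^{9s}\cdot2^s\cdot4\cdot2^{-20s}.
\end{split}
\end{equation}
Together with \eqref{small}, this bounds the probability of failure by
$3\cdot2^{-9s}\le2^{-7s}$. Markov's inequality completes the induction. In
particular, the root is good with probability at least $31/32$.

Now fix $W$, and define recursively a new tree for each good node. The
children of its root are the pairs $(c,c')$ that have positive probability and
do not fail, with their distribution conditioned on not failing. The pair
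$(c,c')$ carries the block $B_{c'}\setminus U$, and below it we attach the new
tree of $c'$.

The blocks along a path remain disjoint, and those at depth $j$ have size at
most $s_j/4$. Before the conditioning, $c$ has distribution $\nu$. Hence
\eqref{inside} shows that \eqref{spread} holds with the factor
\begin{equation}
 \frac{1+2^{-j}}{1-4^{-s_j}}\le\frac{1+2^{-j}}{1-2^{-j-1}}\le1+2^{1-j}.
\end{equation}
The blocks at depth 1 are empty. If the root is good, any subtree rooted at
depth 1 in its new tree has the required properties.
\end{proof}

Let $W^{(1)},W^{(2)},\dots$ be independent copies of $W$, and define the
geometric variables $R(v):=\min\{r\ge1:W_v^{(r)}>0\}$.

\begin{lemma}\label{Lpath}
Every spread tree of depth $k$ has a random path, depending on the $W^{(r)}$,
whose blocks satisfy
\begin{equation}\label{path}
 \E\bigl|\{v\in B_j:R(v)>r\}\bigr|\le s_j3^{-r},
 \qquad 1\le j\le k,\quad r=0,1,\dots.
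\end{equation}
\end{lemma}

\begin{proof}
In round $r$, apply Lemma~\ref{Lround} to the current tree with $W^{(r)}$. If
this succeeds, replace the tree by the new one. After $k$ successes only a
root remains, and we trace its trivial path back to the original tree. Count
all later rounds as successes.

If $J_r$ is the number of successes in the first $r$ rounds, then the set in
\eqref{path} has at most $s_j4^{-J_r}$ elements. Each round fails with
conditional probability at most $1/32$, so
$\E4^{-J_r}\le(\frac14+\frac1{32})^r\le3^{-r}$.
\end{proof}

Lemma~\ref{Lpath} counts the late elements of a block, but does not say which
they are. They might be precisely the edges with the largest coefficients. We
compensate by lowering the budget of each such edge according to the size of
its block.

Fix a feasible budget $y$ and a numbering $H=\{1,\dots,h\}$, where small
numbers are the important ones. Choose $k\ge1$ with $h\le s_k$, and define the
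\emph{discounts}
\begin{equation}
 d_j(i):=\bigl|\{l:1\le l<j,\ i\le s_l\}\bigr|.
\end{equation}
Then $d_{j-1}(i)=(d_j(i)-1)_+$ for $j\ge2$, and
\begin{equation}\label{total}
 \sum_{i\in H}d_j(i)\le\sum_{l=1}^{j-1}s_l\le s_j/3.
\end{equation}
From now on, take
\begin{equation}
 V:=\Omega\times\{y_i:i\in H\}\times\{0,\dots,k\},\qquad
 p(\omega,u,d):=256\,u\,4^{-d},
\end{equation}
with $\Gamma$ acting on the first coordinate.

\begin{lemma}\label{Lchain}
There is a spread tree of depth $k$ on $V$ with the following property. For
every path, with blocks $B_1,\dots,B_k$, there is $\gamma\in\Gamma$ such that
each $i\in H$ satisfies $(\gamma i,y_i,d_j(i))\in B_j$ for some $j$.
\end{lemma}

\begin{proof}
For $F\subseteq H$, write $F^{[j]}:=\{(i,y_i,d_j(i)):i\in F\}$. We construct
$H=F_k\supseteq\dots\supseteq F_0$ with $|F_j|\le s_j$. Given $F_j$, with
$j\ge1$, let $\sigma$ be uniform in $\Gamma$ and maximize
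\begin{equation}
 \rho_j(A):=\P\bigl(A\subseteq\sigma F_j^{[j]}\bigr)/p(A),
 \qquad A\subseteq V.
\end{equation}
The maximum is at least $\rho_j(\emptyset)=1$, and $\rho_j$ is invariant under
$\Gamma$. Hence some maximizer has the form $A=F_{j-1}^{[j]}$ with
$F_{j-1}\subseteq F_j$. By feasibility,
$|\Gamma A|\ge N(F_{j-1},y)\ge\prod_{i\in F_{j-1}}y_i^{-1}$. Thus
\eqref{orbit} and \eqref{total} give
\begin{equation}
 1\le\rho_j(A)\le2^{s_j}\,4^{s_j/3}\,256^{-|F_{j-1}|}.
\end{equation}
It follows that $|F_{j-1}|\le s_j/4=s_{j-1}$. In particular, $F_0=\emptyset$.

The nodes of depth $j$ in our tree are sequences
$(\gamma_0,\dots,\gamma_j)$, with $\gamma_0$ the identity. Given
$\gamma_{j-1}$, we choose $\gamma_j$ uniformly subject to
\begin{equation}\label{extend}
 \gamma_jF_j^{[j]}\supseteq\gamma_{j-1}F_{j-1}^{[j]}.
\end{equation}
(One possible choice is $\gamma_j=\gamma_{j-1}$.) The block $B_j$ is the
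difference of the two sides of \eqref{extend}. It projects bijectively onto
$\gamma_jF_j\setminus\gamma_{j-1}F_{j-1}\subseteq\Omega$. These projections
partition $\gamma_kH$, and (a) and (b) follow.

The right-hand side $A'$ of \eqref{extend} also maximizes $\rho_j$. A set $I$
that meets $A'$ is never contained in $B_j$, and otherwise
\begin{equation}
 \nu\{I\subseteq B_j\}=\frac{\rho_j(A'\cup I)}{\rho_j(A')}\,p(I)\le p(I).
\end{equation}
This proves (c).

Finally, put $\gamma:=\gamma_k$. We have
$\gamma_jF_j^{[j]}\subseteq\gamma H^{[j]}$ for $j=k$. If this holds for some
$j\ge2$, then applying the map $(\omega,u,d)\mapsto(\omega,u,(d-1)_+)$ to it
and to \eqref{extend} shows that it holds for $j-1$. Hence
$B_j\subseteq\gamma H^{[j]}$ for all $j$. Since each $\gamma i$ lies in the
projection of some $B_j$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tedge}]
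We first show that, for arbitrary $w_i\ge0$,
\begin{equation}\label{weighted}
 \E\min_{\gamma\in\Gamma}\sum_iw_i(X_{\gamma i}/y_i)^q\le(Kq)^q\sum_iw_i.
\end{equation}
Number $H$ so that $w_1\ge\dots\ge w_h$. Apply Lemma~\ref{Lpath} to the tree in
Lemma~\ref{Lchain}. This gives a random path, a random $\gamma$, and distinct
elements $v_i=(\gamma i,y_i,\delta_i)$, where $v_i\in B_j$ and
$\delta_i=d_j(i)$ for some random $j$.

If $i\le s_l$ and $j>l$, then $d_j(i)\ge j-l$. Hence \eqref{path} yields, for
$l\ge1$ and $r\ge0$,
\begin{equation}\label{prefix}
\begin{split}
 \E\sum_{i\le\min(h,s_l)}&2^{-\delta_i}\one\{R(v_i)>r\}\\
 &\le\sum_{j=1}^{l}s_j3^{-r}+\sum_{j>l}2^{l-j}\min(s_l,s_j3^{-r})\\
 &\le s_l3^{-r/4}\Bigl(\frac43+\sum_{d\ge1}2^{-d/2}\Bigr)
 \le4s_l3^{-r/4},
\end{split}
\end{equation}
where we used $\min(a,b)\le a^{3/4}b^{1/4}$.

Next we turn the rounds into weights. Let $c_r:=(r+q)^2/q$. Then
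$\sum_{r\ge1}1/c_r\le1$, and $1+x\le8e^{x/8}$ gives
$c_r^q\le(64q)^qe^{r/4}$. Define
\begin{equation}
 Y_\omega:=\min\bigl\{c_r\,u\,2^{-d}:W^{(r)}_{(\omega,u,d)}>0\bigr\}.
\end{equation}
These variables are independent. The powers of 2 not exceeding $z$ have sum at
most $2z$, so
\begin{equation}
 -\ln\P(Y_\omega>x)\le256L\sum_{d\ge0}2^{-d}\sum_{r\ge1}\frac{2x}{c_r}
 \le1024Lx.
\end{equation}
We may therefore couple the variables so that $X_\omega\le1024LY_\omega$ for
all $\omega$.

Since $q\ge1$, we have $(Y_{\gamma i}/y_i)^q\le2^{-\delta_i}c_{R(v_i)}^q$. For
$1\le b\le h$, choose $l$ with $b\le s_l<4b$. By \eqref{prefix} and $e<3$,
\begin{equation}
 \E\sum_{i\le b}(Y_{\gamma i}/y_i)^q
 \le16b\sum_{r\ge0}c_{r+1}^q3^{-r/4}\le(Kq)^qb.
\end{equation}
Multiply by $w_b-w_{b+1}\ge0$, where $w_{h+1}:=0$, and sum over $b$. This
proves \eqref{weighted}.

Let $a:=(Kq)^q$ be the constant in \eqref{weighted}. As $\gamma$ ranges over
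all randomized choices, the vectors $(\E(X_{\gamma i}/y_i)^q)_{i\in H}$ form a
convex set. Suppose that it is disjoint from the open convex set
$\{z:z_i<2a\text{ for all }i\}$. A separating hyperplane then gives a non-zero
vector $w\ge0$ for which the left-hand side of \eqref{weighted} is at least
$2a\sum_iw_i$. This contradiction proves the theorem.
\end{proof}

\section{A lower bound for the lower tail}

The tail bound in Theorem~\ref{Teasy} is also sharp, in the following sense,
however small the probability is.

\begin{theorem}\label{Tlower}
For any coefficients $t_i\ge0$ and any $x>0$,
\begin{equation}
 \P(M\le Kx)\ge\tfrac12\Psi(x).
\end{equation}
\end{theorem}

We first find the least likely part of $H$, and then extend it.

\begin{lemma}\label{Lrare}
Let $y$ be any budget, and let $F\subseteq H$ minimize $m(F,4y)$. With
probability at least $\Phi(y)$, some $\gamma\in\Gamma$ satisfies
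$X_{\gamma i}\le8y_i$ for all $i\in F$.
\end{lemma}

\begin{proof}
In this proof, let $V:=\Omega\times\{4y_i:i\in H\}$ and $p(\omega,u):=u$, and
let $W_v\sim\Po(p(v))$ be independent. Put $A:=F^{4y}$ and
\begin{equation}
 Z:=\sum_{B\in\Gamma A}\prod_{v\in B}W_v,\qquad m:=\E Z=m(F,4y).
\end{equation}
We have $\E W_v^2=p(v)^2(1+1/p(v))$, and the choice of $F$ gives
$|\Gamma I|\,p(I)\ge m$ for all $I\subseteq A$. With $\sigma$ uniform in
$\Gamma$, it follows from \eqref{orbit} that
\begin{equation}
 \frac{\E Z^2}{m^2}=\sum_{I\subseteq A}\frac{\P(I\subseteq\sigma A)}{p(I)}
 \le\frac{4^{|F|}}{m}=\frac1{m(F,y)}.
\end{equation}
Hence $\P(Z>0)\ge m(F,y)\ge\Phi(y)$.

Let $Y_\omega:=\min\{u:W_{(\omega,u)}>0\}$, with $\min\emptyset=\infty$. Then
$\P(Y_\omega>z)\ge e^{-2z}$, so we may couple the variables with
$X_\omega\le2Y_\omega$ for all $\omega$. On the event $Z>0$, the required copy
exists.
\end{proof}

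\begin{proof}[Proof of Theorem~\ref{Tlower}]
Let $y$ be a budget with $\sum_it_iy_i\le x$. Choose $F$ as in
Lemma~\ref{Lrare}, and let $\Gamma'$ be the stabilizer of $F^y$. For
$G\subseteq H\setminus F$, the pair $(F^y,G^y)$ has $N(F,y)\,|\Gamma'G^y|$
images under $\Gamma$, and this number is at least $N(F\cup G,y)$. Therefore
\begin{equation}
 |\Gamma'G^y|\prod_{i\in G}4y_i\ge\frac{m(F\cup G,4y)}{m(F,4y)}\ge1.
\end{equation}
Thus $4y$ is feasible for the set $H\setminus F$ and the group $\Gamma'$.

Write $X_\omega=2\min(X'_\omega,X''_\omega)$, where $X'$ and $X''$ are
independent families of independent $\Exp(1)$ variables. With probability at
least $\Phi(y)$, there is a $\gamma$, which we choose as a function of $X'$,
with $X'_{\gamma i}\le8y_i$ on $F$. Condition on $X'$, and apply
Corollary~\ref{Cmean} to the weights $X''_{\gamma\omega}$. With probability at
least $1/2$, some $\sigma\in\Gamma'$ satisfies
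\begin{equation}
 \sum_{i\in H\setminus F}t_iX''_{\gamma\sigma i}\le8Kx.
\end{equation}
Since $\sigma$ preserves $F$ and its labels, also
$X'_{\gamma\sigma i}\le8y_i$ on $F$. Hence $M\le16(K+1)x$. It remains to take
the supremum over $y$.
\end{proof}

\section{Trees and circulants}\label{Sex}

We now let $\Omega$ be the edge set of $K_n$ and $\Gamma$ the symmetric group.
We write $a\asymp b$ if $b/K\le a\le Kb$.

To check feasibility we use one simple estimate. Let $F_0$ consist of a
spanning tree in each component of $F$, and suppose that no vertex meets more
than $a_i$ edges of $F$ with label $y_i$. An automorphism is specified by the
image of one vertex in each component, followed by one step along each edge of
$F_0$. If $F$ has $v$ vertices and $c$ components, this gives
$\aut(F,y)\le n^c\prod_{i\in F_0}a_i$. The numerator in \eqref{N} is at least
$(n/e)^v$, and $v=c+|F_0|\le2|F_0|$. Hence
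\begin{equation}\label{forest}
 N(F,y)\ge\prod_{i\in F_0}\frac{n}{e^2a_i}.
\end{equation}

\begin{theorem}
Let $H$ be any tree with $n\ge2$ vertices and degrees $d_v$, and let all
$t_i=1$. Then
\begin{equation}
 \E M\asymp\frac1n\sum_vd_v^2.
\end{equation}
\end{theorem}

\begin{proof}
Root the tree. If the edge $i$ joins $v$ to a child, let $y_i$ be the power of
2 in $[16d_v/n,32d_v/n)$. A vertex meets at most $ny_i/16$ edges with label
$y_i$ leading to children, and at most one leading to a parent. So we may take
$a_i=ny_i/8$. Since $8>e^2$, the budget is feasible by \eqref{forest}. Thus
$\mu\le32\sum_vd_v^2/n$, and Corollary~\ref{Cmean} gives the upper bound.

For the lower bound we use \cite[Theorem 5.1(iii)]{J}. It states that a sum
$S$ of independent exponential variables with smallest rate $a_*$ satisfies
\begin{equation}
 \P(S\le\lambda\E S)\le e^{-a_*(\lambda-1-\ln\lambda)\E S},
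 \qquad0<\lambda\le1.
\end{equation}
Let $S_{x,d}$ be the sum of the $d$ smallest weights at the vertex $x$ of
$K_n$. The spacings of these weights are independent exponential variables
with rates at most $n$. Hence $S_{x,d}$ stochastically dominates
$n^{-1}\sum_{j\le d}j\xi_j$, with $\xi_j\sim\Exp(1)$ independent.

Take $\lambda=1/(16e)$, and let $I_{x,d}$ be the indicator of
$S_{x,d}\le\lambda d(d+1)/(2n)$. Then
$\E I_{x,d}\le(e\lambda)^{(d+1)/2}=4^{-d-1}$. Summing over the vertices of an
optimal copy, we obtain
\begin{equation}
 2M\ge\frac{\lambda}{2n}\Bigl(\sum_vd_v(d_v+1)
 -\sum_x\sum_{d<n}d(d+1)I_{x,d}\Bigr).
\end{equation}
The double sum has mean at most $8n/27\le\sum_vd_v$. Consequently,
$\E M\ge\lambda\sum_vd_v^2/(4n)$.
\end{proof}

Our last example has coefficients of arbitrarily different sizes.

\begin{theorem}
Let $n$ be an odd prime, and let $H$ be the complete graph on
$\mathbb Z/n\mathbb Z$. Give each edge $\{x,x+d\}$ the coefficient
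$\tau_d\ge0$, for $1\le d\le(n-1)/2$. Then
\begin{equation}\label{circ}
 \E M\asymp n\min\Bigl\{\sum_d\tau_dz_d:
 0<z_d\le1,\ \prod_dz_d\ge\frac1n\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
By Corollary~\ref{Cmean}, it suffices to estimate $\mu$. Let $y$ be feasible.
Taking $F=\{i:y_i<1\}$ and using $N(F,y)\le n^n$, we find that
$\prod_i\min(y_i,1)\ge n^{-n}$. Let $z_d$ be the geometric mean of
$\min(y_i,1)$ over the $n$ edges of difference $d$. Then $z$ is admissible in
\eqref{circ}, and $\sum_it_iy_i\ge n\sum_d\tau_dz_d$.

Conversely, let $z$ be admissible. For an edge $i$ of difference $d$, let $y_i$
be the power of 2 in $[32z_d,64z_d)$. We show that $y$ is feasible. Put
$D:=\{d:z_d\le1/2\}$ and $b:=|D|$. The edges with differences outside $D$ are
exactly those with label 32, and deleting them all from $F$ does not increase
$m(F,y)$. We may thus assume that $F$ is non-empty and uses only differences
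in $D$.

Let $k:=|F_0|$, and let $f_d$ be the number of edges in $F$ of difference $d$.
Since $n$ is prime, the edges of each difference form a Hamilton cycle. Hence
$f_d\le k$, unless $k=n-1$ and $f_d=k+1$. We have
$\prod_{d\in D}2z_d\ge2^b/n$, with every factor at most 1, and $1/n\ge2^{-k}$
when $k=n-1$. In either case,
\begin{equation}
 \prod_{i\in F}y_i\ge16^k\prod_{d\in D}(2z_d)^{f_d}\ge8^k(2^b/n)^k.
\end{equation}
Now \eqref{forest}, with $a_i=2b\le2^b$, gives $m(F,y)\ge(8/e^2)^k\ge1$.
\end{proof}

\begin{remark}
For odd primes $n$, \eqref{circ} shows that the cheapest $k$th power of a
Hamilton cycle has expected weight of order $kn^{1-1/k}$, uniformly in
$1\le k\le(n-1)/2$. For $\tau_d=d^{-\alpha}$ with fixed $\alpha>1$, the order
as $n\to\infty$ is $n(\ln n)^{1-\alpha}$, with constants depending on
$\alpha$. For the upper bound, take $z_d=\min(1,(d/b)^\alpha)$ with
$b=\lfloor\alpha^{-1}\ln n\rfloor$. For the lower bound, note that at most
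$\log_2n$ of the $z_d$ can be less than $1/2$.
\end{remark}

\end{document}
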